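# Arbitrarily fast convergence of the affine scaling algorithm with random stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long-step affine scaling algorithm when all its stepsizes are chosen before the problem is seen. For every positive sequence $\{\delta_k\}$ we construct a random stepsize sequence with the following property. For each linear program with an interior feasible point, an optimal solution and a nonconstant objective, and for each interior starting point, the iterates converge almost surely to a relative interior point of the optimal face, and the error is at most $\delta_k$ for all large $k$. No nondegeneracy assumption is made. We also show that randomness is essential. There is a three-dimensional linear program such that any deterministic stepsize sequence which solves it from every interior starting point has $R$-order at most 5 on every problem. The results are asymptotic and assume exact arithmetic.

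*Keywords:* Affine scaling algorithm; Linear programming; Random stepsizes; Degeneracy; Order of convergence

## 1. Introduction

The affine scaling (AS) algorithm of Dikin [4] solves a linear programming (LP) problem by moving along a scaled steepest descent direction. Its long-step version covers a fraction $\lambda_k\in(0,1)$ of the distance to the boundary. Tsuchiya and Muramatsu [13] proved global convergence for fixed fractions up to $\frac23$, and Hall and Vanderbei [5] showed that the dual estimates may diverge beyond this value. Mascarenhas [7] found a degenerate problem on which the fraction $0.999$ leads to a nonoptimal point. Terlaky and Tsuchiya [10] lowered this number to about $0.91$.

Superlinear convergence requires stepsizes arbitrarily close to 1, and hence in the unsafe range. Tsuchiya and Monteiro [12] obtained two-step order arbitrarily close to $\frac43$ by alternating such steps with steps $\lambda_k=\frac12$, which restore centrality. Saigal [9] reached two-step order $\frac32$ and three-step order 2. These rules watch the iterates. In [12], a long step is allowed only after a centrality test, and its size is computed from an estimate of the optimality gap.

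In this paper we remove the test and all other feedback, and ask whether tossing coins can take their place. We prove that a random stepsize sequence can attain *any* prescribed rate almost surely, on each problem and from each starting point. We also prove that a deterministic sequence which works from every starting point cannot do better than a doubly exponential rate. Our rates bound the primal error. Unlike [12], we do not obtain a $Q$-order, and we show convergence of the dual estimates only along a subsequence.

Stepsizes fixed in advance have recently been studied for gradient descent. Altschuler and Parrilo obtained acceleration with deterministic [2] and with random [3] schedules, and asked about gaps between the two. Ma and Chen [6] gave a lower bound for deterministic schedules. For the AS algorithm such a gap exists, and it is as large as one wishes.

The material is arranged as follows. Section 2 fixes the assumptions and collects the known facts that we use.

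Section 3 contains the negative result (Theorem 3.5 and Corollary 3.6) and is independent of Sections 4 and 5. As in [7,10], the iterates are trapped near a degenerate nonoptimal vertex, where they move between facets. Here the trap must withstand arbitrary variable stepsizes. We therefore follow a whole path of starting points, and use a winding argument to renew this path at each very long step.

Section 4 gives three technical lemmas, and Section 5 presents the randomized algorithm (Theorem 5.1). Very long steps bring the iterates close to the boundary, where the method behaves combinatorially (cf. Megiddo and Shub [8]). We show that repeated steps of size $1-\varepsilon$ usually multiply each variable by roughly an integer power of $\varepsilon$. The exponents of the vanishing variables become equal at least once in every $n$ steps, and a random stopping time can hit such a moment without observing it. Section 5 also shows that, for problems of bounded size, the doubly exponential form of the deterministic bound is correct. Section 6 lists some open questions.

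We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $w_J$ for the subvector of $w$ indexed by $J$, and $\max(w)$ for the largest component of $w$. The letter $C$ denotes a positive constant whose value may change between occurrences. In Section 3 it depends only on the problem studied there. In Sections 4 and 5 it may depend on the run of the algorithm, but not on the iteration.

## 2. Affine scaling algorithm

We consider the LP problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. As in [12], we assume that $A$ has rank $m$, that $c^Tx$ is not constant on the feasible region, that some feasible point is positive, and that an optimal solution exists. The optimal value is denoted by $\nu$. An *instance* is such a problem together with a feasible point $x^0>0$.

For $x>0$, the dual estimate and the AS direction are

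$$y(x)=(AX^2A^T)^{-1}AX^2c,\qquad s(x)=c-A^Ty(x),\qquad d(x)=X^2s(x). \tag{2}$$

The vector $d(x)$ maximizes $c^Td-\frac12\|X^{-1}d\|^2$ subject to $Ad=0$, and $c^Td(x)=\|X^{-1}d(x)\|^2>0$. The AS algorithm is the iteration

$$x^{k+1}=x^k-\frac{\lambda_k}{\max\big((X^k)^{-1}d(x^k)\big)}\,d(x^k),\qquad \lambda_k\in(0,1).$$

We say that $\{\lambda_k\}$ *solves* the instance if $c^Tx^k\to\nu$. Put

$$\varepsilon_k=1-\lambda_k,\qquad L_k=\log(1/\varepsilon_k).$$

The stepsize 1 would give a feasible point, so

$$x^{k+1}\ge\varepsilon_kx^k,\qquad c^Tx^{k+1}-\nu\ge\varepsilon_k(c^Tx^k-\nu). \tag{3}$$

At least one index satisfies $x_i^{k+1}=\varepsilon_kx_i^k$. Such an index is called *blocking*.

**Lemma 2.1** ([11,14]). *There is a constant $M=M(A,c)$ such that $\|s(x)\|\le M$ and $\|d(x)\|\le Mc^Td(x)$ for all $x>0$. In particular, all points reachable from $x^0$, with any stepsizes, lie within distance $M(c^Tx^0-\nu)$ of $x^0$.*

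**Proof.** The first bound is [12, Proposition 2.3]. Let $\hat A$ be $A$ with the row $c^T$ appended. Then $d(x)/c^Td(x)$ is the last column of $X^2\hat A^T(\hat AX^2\hat A^T)^{-1}$. The same proposition, applied to $\hat A$ and the unit vectors, bounds the transpose of this matrix uniformly in $x$. Summing the second bound over the steps gives the last assertion. □

The next result collects Proposition 2.4 and Lemmas 2.1, 4.3, 4.4 and 4.9 of [12]; see also the proof of Lemma 5.1 there.

**Proposition 2.2.** *Assume that $\lambda_k\ge\frac12$ for all $k$. Then $\{x^k\}$ converges to a point $x^*$. Define*

$$N=\{i:x_i^*=0\},\quad B=\{i:x^*_i>0\},\quad g_k=c^Tx^k-c^Tx^*>0,\quad u^k=X^ks(x^k)/g_k .$$

*The following statements hold:*

(a) $\|x^k-x^*\|=\mathcal O(g_k)$ *and* $g_k=\mathcal O(\|x_N^k\|)$;

(b) $\{u^k\}$ *is bounded,* $\|u_B^k\|=\mathcal O(g_k)$ *and* $e^Tu_N^k=1+\mathcal O(g_k^2)$;

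(c) *if $u^k_N\to e/|N|$ along a subsequence, then $x^*$ is in the relative interior of the optimal face, and along this subsequence $(y(x^k),s(x^k))$ tends to the analytic center of the dual optimal face.*

## 3. Behavior of deterministic stepsize sequences near a degenerate vertex

Let $W$ be a large integer, to be fixed in Lemma 3.2. On $\mathbb R^3$, with coordinates $(p,q,z)$, consider the linear forms

$$f=z-p+q,\qquad f_-=f+\frac{p-2q}{W},\qquad f_+=f+\frac{4q-p}{W}.$$

Let $\bar f,\bar f_-,\bar f_+$ be obtained from them by interchanging $p$ and $q$. The problem studied in this section is

$$\begin{aligned}&\text{minimize} && 2p+2q-z\\ &\text{subject to} && f,\ f_\pm,\ \bar f,\ \bar f_\pm\ge0,\qquad z\le1,\\ &&& p\ge0,\quad q\ge0\quad\text{(each repeated $W$ times)}.\end{aligned}\tag{4}$$

With its $2W+7$ slacks as variables, (4) is a problem of the form (1) that satisfies our assumptions, and $\nu=-1$. We identify a point $x$ with its coordinates $(p,q,z)$ and write $c(x)=2p+2q-z$. We will show that stepsizes which approach 1 too quickly can keep $c(x^k)$ nonnegative forever.

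The letter $\ell$ ranges over the eight forms

$$f,\ f_+,\ q,\ p,\ \bar f_+,\ \bar f,\ \bar f_-,\ f_-. \tag{5}$$

They define a cone $\mathcal K$, symmetric in $p$ and $q$, whose lower boundary for $p\ge q$ is
$$z=p-q+\max\{2q-p,\,0,\,p-4q\}/W.$$
Thus $\mathcal K$ is a cone over an octagon, and (5) lists its facets in cyclic order. On the lower boundary we have $c(x)\ge(p+q)/2$. The only extreme ray on which $c$ is negative is that of $(0,0,1)$. Let $F$ and $\bar F$ be the facets $f=0$ and $\bar f=0$. On $F$ we have $2q\le p\le4q$.

Put $|x|=\max_\ell\ell(x)$, which is equivalent to a norm on $\mathcal K$. For a small $\eta\in(0,\frac12]$ define the convex set

$$\Omega=\{x\in\operatorname{int}\mathcal K:\ c(x)\ge0,\ |x|+Mc(x)\le\eta\},$$

where $M$ is given by Lemma 2.1. For $x\in\Omega$ write $d=d(x)$ and $v_\ell=\ell(d)/\ell(x)$. The optimality condition for $d$ is the identity

$$c(w)=\sum_\ell v_\ell\,\frac{\ell(w)}{\ell(x)}+\frac{z(d)\,z(w)}{(1-z(x))^2}\qquad\forall w\in\mathbb R^3, \tag{6}$$

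where $p$ and $q$ are counted $W$ times.

**Lemma 3.1.** *If $\eta$ is small enough, the following statements hold for every $x\in\Omega$:*

(a) $|v_\ell|\le C\ell(x)$ *for all* $\ell$;

(b) $\|d\|\le C|x|^2$ *and* $c(d)\ge|x|^2/C$;

(c) $v_\ell<0$ *for some* $\ell$.

**Proof.** Statement (a) is the boundedness of $s(x)$. Taking $w=d$ in (6) gives $c(d)\ge\|d\|^2/(C|x|^2)$, and hence the first bound in (b).

Let $w$ be the boundary point of $\mathcal K$ obtained from $x$ by decreasing $z$. Then $0\le\ell(w)\le\ell(x)$ and $0\le z(w)\le 1-z(x)$. By (6) and the Cauchy–Schwarz inequality, $c(w)^2\le(2W+7)c(d)$. Since $z\le2(p+q)$ on $\Omega$, we also have $c(w)\ge(p+q)/2\ge|x|/C$. This proves (b).

Finally, take $w=(0,0,1)$ in (6). The left side is $-1$, the last term is $\mathcal O(|x|^2)$, and every $\ell(w)$ is nonnegative. This proves (c). □

It is convenient to stop a step when it reaches the plane $c=0$. For $\lambda=1-\varepsilon\in(0,1)$ define the *stopped step*

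$$x^+=x-td,\qquad t=\min\Big\{\frac{\lambda}{\max(X^{-1}d)},\ \frac{c(x)}{c(d)}\Big\}.$$

By Lemma 2.1, $x\mapsto x^+$ maps $\Omega$ into itself. It is continuous, it fixes the points with $c(x)=0$, and it agrees with the AS step whenever $c(x^+)>0$. Lemma 3.1(b) gives $t\le C/|x|$, so

$$\ell(x^+)\ge\varepsilon\,\ell(x),\qquad \Big|\frac{\ell(x^+)}{\ell(x)}-1\Big|\le C\,\frac{\ell(x)}{|x|}. \tag{7}$$

The slack $1-z$ has relative change $\mathcal O(|x|)$. Hence, for small $\eta$, it is never blocking when $\lambda\ge\frac12$.

Next let
$$\tau=\max_\ell v_\ell,\qquad \pi(x)=\tau x-d\in\partial\mathcal K .$$
The point $\pi(x)$ is nonzero. Otherwise all $v_\ell$ would equal $\tau$, so that $\tau<0$ by Lemma 3.1(c), and $c(d)=\tau c(x)\le0$.

If $c(\pi(x))>0$, then $\tau>c(d)/c(x)\ge|x|/C$. For small $\eta$ this implies $\tau=\max(X^{-1}d)$, and

$$x^+=\varepsilon x+\lambda\,\pi(x)/\tau. \tag{8}$$

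Parametrize the rays of $\partial\mathcal K$ by $\mathbb R/8\mathbb Z$ so that the facets (5) correspond to $[0,1],[1,2],\dots,[7,8]$. Then $F$ is $[0,1]$, $\bar F$ is $[5,6]$, and the ray of $(0,0,1)$ is 3. Since $\Omega$ is convex, the parameter of $\pi(x)$ lifts to a continuous function $\Theta:\Omega\to\mathbb R$.

We surround the two extreme rays of $F$ by the sets

$$D_\pm=\{x\in\Omega:\ \max(f,f_\pm)\le q/(2W)\},$$

and let $S_\pm\subset D_\pm$ be the subsets on which equality holds. We have $|p-2q|\le q/2$ on $D_-$ and $|p-4q|\le q/2$ on $D_+$. Thus $D_-$ and $D_+$ are disjoint, and $c>0$ on both. Each $S_\pm$ is a truncated cone over an arc, and so is connected.

**Lemma 3.2.** *If $W$ is large enough, the following statements hold:*

(a) $0<v_p\le0.9\,v_q$ *on $S_-$, and* $0<v_q\le0.9\,v_p$ *on $S_+$;*

(b) *for $x\in S_-\cup S_+$, the point $\pi(x)$ satisfies $f<(p+q)/2$.*

**Proof.** In this proof the $\mathcal O$-constants are absolute. Let $x\in S_-\cup S_+$, and write $x=q\tilde x$ and $d=q^2\delta$. Let $\ell_*$ be the form among $f,f_-,f_+$ that is smallest at $x$. At $\tilde x$, its value is at most $1/(2W)$, the other two are at least $1/(2W)$, and $\bar f,\bar f_\pm$ are at least $\frac12$.

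Use the coordinates $\delta_p=p(\delta)$, $\delta_q=q(\delta)$ and $\zeta=W\ell_*(\delta)$. Since $c=p+3q-f$, the vector $\delta$ maximizes

$$\big(1+\mathcal O(W^{-1})\big)\delta_p+\big(3+\mathcal O(W^{-1})\big)\delta_q-\frac\zeta W-\frac12\Big[\frac{W\delta_p^2}{\tilde p^2}+W\delta_q^2+\kappa\zeta^2+H(\delta_p,\delta_q,\zeta)\Big].$$

Here $\tilde p=p/q$ and $\kappa\ge4$. The positive semidefinite quadratic form $H$ collects the remaining constraints, and its coefficients are $\mathcal O(1)$.

Stationarity in $\zeta$ gives $\zeta=\mathcal O(W^{-1}+|\delta_p|+|\delta_q|)$. The other two stationarity conditions then give
$$W\delta_p=\tilde p^2+\mathcal O(W^{-1}),\qquad W\delta_q=3+\mathcal O(W^{-1}).$$
Consequently

$$Wv_p=p+\mathcal O(q/W),\qquad Wv_q=3q+\mathcal O(q/W),\qquad f(d)=\mathcal O(q^2/W^2).$$

Statement (a) follows, since $p\le2.5q$ on $S_-$ and $p\ge3.5q$ on $S_+$.

By (a), the value of $p+q$ at $\pi(x)$ is $p(\tau-v_p)+q(\tau-v_q)\ge0.1\,\tau q$. Since $\tau\ge v_q$, the value of $f$ there is $\tau f(x)-f(d)=\mathcal O(\tau q/W)$. This proves (b). □

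From now on $W$ is fixed as in Lemma 3.2, and $\eta$ is fixed accordingly.

**Lemma 3.3.** *The following statements hold:*

(a) *if $x\in S_\mp$ and $f(x)/|x|$ is sufficiently small, then $f_\pm(\pi(x))=0$ and $|\pi(x)|\ge\tau|x|/C$;*

(b) *every path in $\Omega$ from $D_-$ to $D_+$ has a subpath which $\pi$ maps into $\bar F$, and whose endpoints are mapped to the two extreme rays of $\bar F$.*

**Proof.** The rays of $\partial\mathcal K$ with $f<(p+q)/2$ form an arc. This arc contains $F$ and misses both $\bar F$ and $(0,0,1)$. By Lemma 3.2(b),

$$\Theta\in(-2,3)\pmod 8\qquad\text{on } S_-\cup S_+. \tag{9}$$

Suppose that $2q\le p\le4q$ and that $f(x)/|x|$ is small. Then $c(x)\ge|x|/C$, so (6) with $w=x$ gives $\tau\ge|x|/C>|v_f|$. Hence

$$0<f(\pi(x))\le2\tau f(x). \tag{10}$$

Now let $x\in S_-$ with $f(x)/|x|$ small. Then $2q<p<2.5q$, so (10) applies and $\pi(x)\notin F$. Since $v_p<v_q\le\tau$, the point $\pi(x)$ satisfies $p>2q$. In view of (9), $\Theta(x)\in(1,3)\pmod 8$. In the same way, if $x\in S_+$ with $f(x)/|x|$ small, then $\pi(x)$ satisfies $p<4q$, and $\Theta(x)\in(6,8)\pmod 8$.

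In both cases $|\pi(x)|\ge\tau|x|/C$ by Lemma 3.2(a). By (10), the ray of $\pi(x)$ is therefore close to $F$, and so it lies on the neighboring facet. This proves (a).

Join $S_-$ to $S_+$ by a segment in $\Omega$ on which $q$ and $f$ are constant and $f/q$ is small. By (10), $\pi$ avoids $F$ along this segment, so we may choose the lift with $1<\Theta<8$ there. The end of the segment in $S_-$ then has $\Theta\in(1,3)$, and the end in $S_+$ has $\Theta\in(6,8)$.

By (9) and connectedness, $\Theta<3$ on all of $S_-$ and $\Theta>6$ on all of $S_+$. A path from $D_-$ to $D_+$ meets both sets. It therefore has a subpath on which $\Theta$ stays in $[5,6]$ and goes from one end of this interval to the other. □

We measure closeness to the facets by

$$\Delta_\ell(x)=\log\big(|x|/\ell(x)\big)\ge0,\qquad \Delta(x)=\max_\ell\Delta_\ell(x).$$

Let $U_\pm(h)$ be the set of $x\in\Omega$ with $\Delta_f\ge h$ and $\Delta_{f_\pm}\ge h$. Fix $h_0>0$ such that $U_\pm(h_0)\subset D_\pm$.

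An *$(h,V)$-path* is a path in $\Omega$ from $U_-(h)$ to $U_+(h)$ along which

$$\Delta_f\ge G\quad\text{and}\quad\Delta\le G+V$$

for some constant $G\ge0$. The mirror image of such a path under $p\leftrightarrow q$ is also called an $(h,V)$-path. The next lemma is the main step: short steps use up the quantity $h$, and a sufficiently long step restores it.

**Lemma 3.4.** *There is a constant $C_0$ such that the following statements hold for the stopped step with $L=\log(1/\varepsilon)$:*

(a) *the image of an $(h,V)$-path is an $(h-L-C_0,\ V+2L+2C_0)$-path;*

(b) *if $h\ge h_0$ and $L\ge V+2h+C_0$, then every $(h_0,V)$-path has a subpath whose image is an $(h,\ V+2h+C_0)$-path.*

**Proof.** By (7), each $\ell(x)$, and hence $|x|$, is multiplied by a factor in $[\varepsilon,C]$. Thus each $\Delta_\ell$ changes by at most $L+\log C$, which proves (a).

For (b), we may assume by symmetry that the path is not of the mirrored kind. By (7), each $\ell$ satisfies either $\ell(x)\ge|x|/C$ or $\ell(x^+)\ge\ell(x)/2$. Hence, along the path,

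$$\ell(x^+)\ge\min\{e^{-G-V},\varepsilon\}\,|x|/C\quad\forall\ell,\qquad f(x^+)\le Ce^{-G}|x|. \tag{11}$$

*Case 1: $G+V\le L-h$.* Take the subpath given by Lemma 3.3(b). Formula (8) holds on it, and so $\bar f(x^+)=\varepsilon\bar f(x)\le\varepsilon|x|$. By Lemma 3.1(c) some form does not decrease, so $|x^+|\ge e^{-G-V}|x|$. Therefore

$$\Delta_{\bar f}(x^+)\ge G':=L-G-V\ge h .$$

The same bound holds for $\bar f_-$ at one endpoint and for $\bar f_+$ at the other.

On $\bar F$ we have $|\cdot|\le Cf$. Thus (8) and (11) give
$$|x^+|\le\varepsilon|x|+Cf(x^+)\le Ce^{-G}|x|.$$
Using (11) again, we obtain $\Delta(x^+)\le L-G+C=G'+V+C$. The image is therefore a mirrored $(h,V+C)$-path.

*Case 2: $G+V>L-h$.* Then $G>h+C_0$. The path contains points of $S_-$ and of $S_+$, and Lemma 3.3(a) applies to them if $C_0$ is large. For such a point $x\in S_\mp$, formula (8) gives $|x^+|\ge|x|/C$ and $f_\pm(x^+)\le\varepsilon|x|$. Together with (11), this shows that $x^+\in U_\pm(h)$.

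Hence there is a subpath whose image joins $U_-(h)$ and $U_+(h)$, and meets these sets only at its endpoints. On this image $\min\{\Delta_f,\Delta_{f_\pm}\}\le h$ for both signs. We claim that, on this subpath,

$$|x^+|\le Ce^h\max\{e^{-G},\varepsilon\}\,|x|. \tag{12}$$

If $c(x^+)=0$, then $|x^+|\le Cf(x^+)$ because $c>0$ on $F\setminus\{0\}$, and (12) follows from (11).

Otherwise some form $\ell$ is blocking, so $\ell(x^+)\le\varepsilon|x|$. By (7), $\ell\ne f$. If $\ell=f_\pm$, then $|x^+|\le e^h\max\{f(x^+),\ell(x^+)\}$ by the choice of the subpath. Every other facet meets $F$ only at the origin, so for the remaining $\ell$ we have $|x^+|\le C\max\{f(x^+),\ell(x^+)\}$. This proves (12).

Since $|x^+|\ge\varepsilon|x|$, relations (11) and (12) yield

$$\Delta_f(x^+)\ge G':=\max\{0,\,G-L-C\},\qquad \Delta(x^+)\le\max\{G+V,L\}-\min\{G,L\}+h+C.$$

If $G\ge L$, the last bound is at most $G'+V+h+C$. If $G<L$, it is at most $V+2h+C$, because $L-G<V+h$. This completes the proof for large $C_0$. □

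**Theorem 3.5.** *Let $\{\lambda_k\}\subset(0,1)$, and suppose that for some $\rho>5$ we have $\sum_{k<T}L_k\ge\rho^T$ for all large $T$. Then problem (4) has an interior starting point for which $c(x^k)\ge0$ for all $k$, although the optimal value is $-1$.*

**Proof.** Put $\Lambda_T=\sum_{k<T}(L_k+C_0)$. For $h\ge h_0$, let $\Gamma(h)$ be the segment from $(2,1,1+e^{-h})$ to $(4,1,3+e^{-h})$, scaled so that it lies in $\Omega$. It joins $U_-(h)$ to $U_+(h)$, and $\Delta\le h+C_1$ on it for a constant $C_1$.

Let $C_2$ be a constant that is large compared with $h_0$, $C_0$ and $C_1$. Choose $T_0$ such that $\sum_{k<T}L_k>5^TC_2T$ for all $T>T_0$. We prove the following claim by induction on $T$.

*For some $T'\le\min\{T,T_0\}$, the first $T$ stopped steps map a subpath of $\Gamma(h_0+\Lambda_{T'})$ onto an $(h_0,\ h_0+C_1+2\Lambda_T)$-path.*

Only the condition on the endpoints needs proof. Indeed, step $k$ changes $\Delta$ by at most $L_k+C_0$, so the other condition holds with $G=0$. For $T\le T_0$, take $T'=T$ and apply Lemma 3.4(a).

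Let $T>T_0$. Arrange $L_0,\dots,L_{T-1}$ in increasing order as $l_1,\dots,l_T$, and put $Q_i=C_2T+l_1+\dots+l_i$. If $l_{i+1}<4Q_i$ held for all $0\le i<T$, we would get $Q_T<5^TC_2T$, which is false. So $l_{i+1}\ge4Q_i$ for some $i$. Call the steps corresponding to $l_1,\dots,l_i$ *short*, and the others *long*.

Let $k_1<T$ be the first long step, and start with the path that the induction hypothesis provides at time $k_1$. Consider each long step in turn, together with the maximal run of short steps that follows it before time $T$. Let $\Lambda'$ be the sum of $L_k+C_0$ over this run. Apply Lemma 3.4(b) with $h=h_0+\Lambda'$, and then Lemma 3.4(a) along the run. This turns an $(h_0,V)$-path into an $(h_0,\ V+4\Lambda'+2h_0+C_0)$-path.

The hypothesis of Lemma 3.4(b) holds each time. Indeed, every value of $V+2h+C_0$ that occurs is at most

$$h_0+C_1+4\sum_{k\ \mathrm{short}}(L_k+C_0)+T(2h_0+C_0)\le4Q_i\le l_{i+1}.$$

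The claim follows.

At an endpoint of the path at time $T$ we have $c>0$, so the steps leading to this endpoint are true AS steps. Let $Z$ be the compact set $\bigcup_{T'\le T_0}\Gamma(h_0+\Lambda_{T'})$. The sets of $x^0\in Z$ whose AS iterates satisfy $c(x^T)\ge0$ are therefore nonempty. They are also closed and nested, so they have a common point. □

**Corollary 3.6.** *Suppose that a deterministic sequence $\{\lambda_k\}$ solves (4) from every interior starting point. Then, on every instance of (1) and for every $\rho>5$, we have $c^Tx^k-\nu\ge\exp(-\rho^k)$ for infinitely many $k$. That is, the $R$-order is at most 5.*

**Proof.** Let $5<\rho'<\rho$. By Theorem 3.5, $\sum_{k<T}L_k<\rho'^{\,T}$ for infinitely many $T$. For these $T$, (3) gives $c^Tx^T-\nu\ge(c^Tx^0-\nu)\exp(-\rho'^{\,T})$. □

## 4. Technical results

We return to a general instance. In Lemmas 4.1 and 4.2 we assume that $\lambda_k\ge\frac12$ for all $k$, and we use the notation of Proposition 2.2. With

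$$w^k=\frac{\lambda_ku^k}{\max(u^k)},\qquad\theta_k=\frac{\lambda_k\|u^k\|^2}{\max(u^k)},$$

one step reads $x_i^{k+1}=(1-w_i^k)x_i^k$ and $g_{k+1}=(1-\theta_k)g_k$.

**Lemma 4.1.** *The following statements hold for all large $k$:*

(a) *every blocking index is in $N$, and $|x_i^{k+1}/x_i^k-1|\le Cx_i^k/g_k=\mathcal O(1)$ for $i\in N$;*

(b) $\theta_k\ge1/(4n)$;

(c) *if $\varepsilon_k=\dots=\varepsilon_{k+n}=\varepsilon$, then $g_{k+n+1}\le C\varepsilon g_k$.*

**Proof.** By Proposition 2.2(b), $u_B^k\to0$ and $\max(u^k)\ge1/(2n)$ for large $k$. Also $|u_i^k|\le Mx_i^k/g_k$ by Lemma 2.1. This gives (a) and (b).

For (c), two of the $n+1$ steps, say $l<l'$, have a common blocking index $i$. By (a), $x_i^{l'}\ge g_{l'}/C$. Again by (a),
$$x_i^{l'}\le Cx_i^{l+1}=C\varepsilon x_i^l\le C\varepsilon g_l.$$
Since $\{g_k\}$ is decreasing, (c) follows. □

The next lemma uses the local Karmarkar potential

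$$\phi_k=\sum_{i\in N}\log(g_k/x_i^k).$$

Its proof adapts the argument of Tsuchiya and Muramatsu [13].

**Lemma 4.2.** *Suppose that there are integers $k_j\to\infty$ and $R_j\to\infty$ such that $\lambda_k=\frac12$ for $k_j\le k<k_j+R_j$, and $\phi_{k_j}\le o(R_j)$. Then $u_N^k\to e/|N|$ along a subsequence.*

**Proof.** Consider a late step with $\lambda_k=\frac12$ and drop the index $k$. For $i\in N$ put $\zeta_i=(w_i-\theta)/(1-\theta)$. Since $w_i\le\frac12$,

$$\phi_{k+1}-\phi_k=-\sum_{i\in N}\log(1-\zeta_i),\qquad 1-\zeta_i\ge\frac1{2(1-\theta)}.$$

If $\theta\ge0.6$, the potential decreases by at least $\log\frac54>\frac16$.

Suppose that $\theta<0.6$. Proposition 2.2(b) gives $\sum_{i\in N}w_i(w_i-\theta)=\mathcal O(g_k^2)$. By Lemma 4.1(b), this can be written as

$$\sum_{i\in N}\zeta_i=-\frac{1-\theta}{\theta}\|\zeta\|^2+\mathcal O(g_k^2).$$

Moreover,
$$-\log(1-\zeta_i)\le\zeta_i+\frac{\zeta_i^2}{2\min\{1,1-\zeta_i\}}\le\zeta_i+\max\{\tfrac12,1-\theta\}\,\zeta_i^2,$$
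and $(1-\theta)/\theta-\max\{\frac12,1-\theta\}\ge\frac16$. In both cases, therefore,

$$\phi_{k+1}-\phi_k\le-\tfrac16\min\{1,\|\zeta\|^2\}+\mathcal O(g_k^2).$$

The sequence $\{\phi_k\}$ is bounded below by Proposition 2.2(a), and $\sum g_k^2<\infty$ by Lemma 4.1(b). Summing over the $j$th run, we find an index in each run such that $\zeta\to0$ along these indices. The differences between the components of $w_N$, and hence of $u_N$, then tend to zero. Since $e^Tu_N\to1$, the result follows. □

For a feasible $x>0$ and $P>0$, let $x(t,P)$ be the point reached from $x$ after $t$ steps of size $1-e^{-P}$. The last lemma says that $\log x_i(t,P)$ is nearly affine in $P$, with integer slope, away from a few exceptional values. This is the familiar Newton polygon principle; see [1] for its use on central paths. What matters here is that the bounds do not depend on the data.

**Lemma 4.3.** *For every positive integer $j$ there is an integer $K_j\ge j$ with the following property. For each problem (1) with $n\le j$ and each feasible $x>0$, there is a set $E(x)\subset\mathbb R$ of at most $K_j$ points such that, if $1<Q<P$ and $[Q-1,P+1]\cap E(x)=\emptyset$, then*

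$$\big|\log x_i(t,P)-\log x_i(t,Q)+m_{it}(P-Q)\big|\le K_j\qquad(1\le i\le n,\ 0\le t\le2j)$$

*for some integers $m_{it}$ with $|m_{it}|\le K_j$ and $m_{i0}=0$.*

**Proof.** Regard the $t$th iterate as a function of $\varepsilon=e^{-P}\in(0,1)$. We claim that, after finitely many points are removed from $(0,1)$, it is rational on each remaining interval. We also claim that the number of points and the degrees are bounded in terms of $n$ and $t$.

This is clear for $t=0$. If it holds for $t$, then (2) shows that $X^{-1}d$ is rational of bounded degree on each interval. Consider the differences of two components of this vector that do not vanish identically, and remove their zeros. On each new interval a fixed component attains the maximum, so the next iterate is rational of bounded degree there.

Let $E(x)$ consist of the numbers $-\log|a|$, where $a$ runs over the removed points and the nonzero complex zeros and poles of all the components, for $t\le2j$. If $[Q-1,P+1]$ misses $E(x)$, then on $[e^{-P},e^{-Q}]$ each component is a constant times a product of boundedly many factors $(\varepsilon-a)^{\pm1}$. Each $a$ satisfies $|a|<e^{-P-1}$ or $|a|>e^{-Q+1}$.

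In the first case $\log|\varepsilon-a|$ is within $\frac12$ of $\log\varepsilon$. In the second case it is within $\frac12$ of $\log|a|$. Summing over the factors proves the lemma. □

## 5. An arbitrarily fast affine scaling algorithm

Let a positive sequence $\{\delta_k\}$ be given. The algorithm runs in stages $j=1,2,\dots$, each of which has finitely many possible outcomes. We define its parameters recursively.

Let $H_j$ and $\Pi_j$ be upper bounds, over all outcomes, on the number of iterations and on the sum of the $L_k$ in the stages before $j$. Choose integers

$$Q_{j,1}<P_{j,1}<Q_{j,2}<P_{j,2}<\dots<Q_{j,2K_j}<P_{j,2K_j},$$

in this order, so that

$$Q_{j,1}\ge K_j^2+\Pi_j+1,\qquad P_{j,r}\ge Q_{j,r}^2,\qquad Q_{j,r+1}\ge P_{j,r}+3, \tag{13}$$

$$\exp(-P_{j,r}/2)\le\delta_k\qquad\forall k\le H_j+3j+1+Q_{j,r}^2. \tag{14}$$

These numbers depend only on $\{\delta_k\}$.

**Algorithm RAS** (Randomized Affine Scaling)

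*Step* 0. Let $x^0>0$ be feasible, and set $j:=1$.

*Step* 1. Independently of each other and of the past, draw $r_j$ uniformly from $\{1,\dots,2K_j\}$ and $T_j$ uniformly from $\{j+1,\dots,2j\}$. Let $P=P_{j,r_j}$ and $Q=Q_{j,r_j}$.

*Step* 2. Take $T_j$ AS steps with stepsize $1-e^{-P}$.

*Step* 3. Take $Q^2$ AS steps with stepsize $\frac12$.

*Step* 4. Increase $j$ by one and go to Step 1.

Step 2 provides the speed. Step 3 is meant to rule out a nonoptimal limit, but it is far too short to repair an imbalance of order $e^P$ among the small variables. The two random draws ensure that, infinitely often, Step 2 leaves no such imbalance. The draw of $r_j$ avoids the exceptional set of Lemma 4.3, and the draw of $T_j$ guesses a moment at which the exponents agree.

**Theorem 5.1.** *For every instance of (1), Algorithm RAS has the following properties with probability one:*

(a) *$\{x^k\}$ converges to a point $x^*$ in the relative interior of the optimal face;*

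(b) *$c^Tx^k-\nu\le\delta_k$ and $\|x^k-x^*\|\le\delta_k$ for all large $k$;*

(c) *the analytic center of the dual optimal face is an accumulation point of the dual estimates.*

**Proof.** All stepsizes are at least $\frac12$, so Proposition 2.2 and Lemma 4.1 apply to every outcome. We consider only stages with $j\ge n$.

We first establish the rate. By Lemma 4.1(c) and Proposition 2.2(a), if $j$ is large then both $g_k$ and $\|x^k-x^*\|$ are at most $Ce^{-P}\le e^{-P/2}$ once the first $n+1$ steps of stage $j$ have been taken. The corresponding moment of stage $j+1$ comes no later than iteration $H_j+3j+1+Q^2$. By (14), both quantities are at most $\delta_k$ for all large $k$. Hence (b) follows from (a). By Proposition 2.2(c), it remains to verify the hypothesis of Lemma 4.2 with probability one.

Let $x$ be the iterate at the start of stage $j$. Call $r$ *regular* if $[Q_{j,r}-1,P_{j,r}+1]$ misses $E(x)$. These $2K_j$ intervals are disjoint, so at least half of the values of $r$ are regular. When $r_j$ is regular, let $m_{it}$ be the integers of Lemma 4.3.

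The set $N$ depends on the future, so we treat all nonempty sets $J\subseteq\{1,\dots,n\}$ at once. Let $t_j(J)$ be the first $t\in\{j+1,\dots,2j\}$ at which the numbers $m_{it}$, $i\in J$, are all equal. If there is no such $t$, put $t_j(J)=2j$. This number is determined by $r_j$ and the earlier stages. Therefore, given the earlier stages, the event

$$\mathcal E_j(J)=\{r_j\text{ is regular and }T_j=t_j(J)\}$$

has conditional probability at least $1/(2j)$. By Lévy's conditional Borel–Cantelli lemma [15, Theorem 12.15], with probability one, for every $J$ the event $\mathcal E_j(J)$ occurs for infinitely many $j$. Fix such an outcome, take $J=N$, and consider a large $j$ for which $\mathcal E_j(N)$ occurs.

The points $x(t,Q)$ are reachable from $x^0$, so they are bounded by Lemma 2.1. By (3), they satisfy $x(t,Q)\ge\exp(-\Pi_j-2jQ)\,x^0$. Thus $|\log x_i(t,Q)|\le(2j+2)Q$ for large $j$. Lemma 4.3 and (13) now give

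$$\big|\log x_i(t,P)+m_{it}P\big|\le6K_jQ\le6Q^{3/2}=o(P). \tag{15}$$

For $t\le T_j$, the points $x(t,P)$ are actual iterates. Let $t<T_j$ and $i\in N$. By (3) and Lemma 4.1(a), the ratio $x_i(t+1,P)/x_i(t,P)$ lies in $[e^{-P},C]$. Since the $m_{it}$ are integers, (15) implies that

$$m_{i,t+1}-m_{it}\in\{0,1\}.$$

The value 1 is taken by every blocking index, and hence by at least one $i\in N$.

Conversely, if the value is 1, then the ratio is less than $\frac12$. By Lemma 4.1(a) and Proposition 2.2(a), we then have $x_i(t,P)\ge\max_{l\in N}x_l(t,P)/C$. In view of (15), $m_{it}$ is minimal among the $m_{lt}$, $l\in N$.

Thus the exponents indexed by $N$ start at zero, and each step adds one to a nonempty set of the smallest exponents. They therefore differ by at most one, and they are all equal at least once among any $n$ consecutive values of $t\le T_j$.

If they were equal at no $t\in\{j+1,\dots,2j\}$, we would have $T_j=2j$, which contradicts the previous statement because $j\ge n$. Hence they are equal at $t=t_j(N)=T_j$.

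By (15), the logarithms of the components of $x_N$ differ by at most $12Q^{3/2}$ at the end of Step 2. Since $g_k=\mathcal O(\|x_N^k\|)$, the potential at this moment is at most $n(12Q^{3/2}+C)=o(Q^2)$. Step 3 consists of $Q^2$ steps of size $\frac12$, so Lemma 4.2 applies. □

**Remark.** The exceptional event of probability zero depends on the instance, and this cannot be avoided. For $\delta_k=\exp(-6^k)$, Corollary 3.6 shows that *every* realization of Algorithm RAS fails on problem (4) from some starting point. On the other hand, a countable union of null sets is null. Hence almost every realization has properties (a)–(c) simultaneously on all instances with rational data and a rational starting point.

We close this section by showing that the doubly exponential bound of Corollary 3.6 has the right form for problems of bounded size.

**Proposition 5.2.** *For every $n_0$ there is a deterministic stepsize sequence such that, on every instance with $n\le n_0$, we have $c^Tx^k-\nu\le\exp(-\rho^k)$ for all large $k$, where $\rho=2^{1/(12(n_0+1))}$.*

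**Proof.** Let $\mu=4(n_0+1)$. In stage $j$, take $\mu$ steps with $L_k=2^l$ for each $l=2^j,2^j-1,\dots,1$, and then take $j$ steps of size $\frac12$. By Lemma 4.1(c), $g_k\le C\exp(-2^{2^j})$ after the first $n+1$ steps of a late stage $j$. The corresponding moment of the next stage has $k\le(2+o(1))\mu2^j$. Thus $g_k\le\exp(-\rho^k)$ for all large $k$.

It remains to show that $x^*$ is optimal. Let $T$ be the time at which the steps of size $\frac12$ begin in stage $j$. Any step $k<T$ with $L_k=2^l\ge4$ is followed, before time $T$, by $\mu$ consecutive steps with $L=2^{l-1}$. Four applications of Lemma 4.1(c) give $g_T\le C\varepsilon_k^2g_k$. This bound is trivial when $L_k<4$.

By (3) and Lemma 4.1(a), $1/x_i^{k+1}\le1/x_i^k+C/(\varepsilon_kg_k)$ for $i\in N$ and large $k$. Summing, we obtain

$$\frac{g_T}{x_i^T}\le C+C\sum_{k<T}\frac{g_T}{\varepsilon_kg_k}\le C+C\sum_{k<T}\Big(\frac{g_T}{g_k}\Big)^{1/2}.$$

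The last sum is bounded by Lemma 4.1(b). Hence $\phi_T$ is bounded independently of $j$, and Lemma 4.2 and Proposition 2.2(c) complete the proof. □

## 6. Concluding remarks

We have shown that stepsizes which ignore the problem can give the AS algorithm any prescribed asymptotic rate if they are random. Deterministic stepsizes that succeed from every starting point give at most $R$-order 5. Algorithm RAS is not proposed for computation. Its stepsizes are extremely close to 1, and we have no bound on the iteration at which the rate sets in.

The stepsizes within a stage of Algorithm RAS are strongly dependent, and the proof uses the fact that the long ones are equal. We do not know whether independent and identically distributed stepsizes can also attain every rate.

The constant 5 in Corollary 3.6 has not been optimized. For large $n_0$, the best $R$-order of a deterministic sequence that solves all instances with $n\le n_0$ lies between $2^{1/(12(n_0+1))}$ and 5. We leave open whether it tends to 1 as $n_0\to\infty$.

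## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] J.M. Altschuler and P.A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *Journal of the ACM* 72 (2025).

[3] J.M. Altschuler and P.A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790.

[4] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[5] L.A. Hall and R.J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters* 13 (1993) 197–201.

[6] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418.

[7] W.F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization* 7 (1997) 34–46.

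[8] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research* 14 (1989).

[9] R. Saigal, *Linear Programming: A Modern Integrated Analysis* (Kluwer, Boston, 1995); see also "The primal power affine scaling method," *Annals of Operations Research* 62 (1996) 375–417.

[10] T. Terlaky and T. Tsuchiya, "A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm," *Applied Mathematics and Optimization* 40 (1999) 287–314.

[11] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[12] T. Tsuchiya and R.D.C. Monteiro, "Superlinear convergence of the affine scaling algorithm," *Mathematical Programming* 75 (1996) 77–110.

[13] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

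[14] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[15] D. Williams, *Probability with Martingales* (Cambridge University Press, Cambridge, 1991).
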